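# MGDA Converges under Generalized Smoothness, by Capping the Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Xiao, Zou and Ji proved that the single-loop multiple gradient descent algorithm (MGDA) finds an $\epsilon$-accurate Pareto stationary point of generalized $\ell$-smooth objectives with no bounded-gradient assumption. It takes $\mathcal O(\epsilon^{-2})$ iterations with exact gradients and $\mathcal O(\epsilon^{-4})$ with double sampling. We give a short, self-contained proof of both guarantees, under weaker conditions on the parameters. The main observation is that an $\ell$-smooth objective, once capped at a fixed level, satisfies the ordinary quadratic descent inequality for steps of every length. One telescoping sum then yields both results. The proof needs no equivalence between notions of smoothness, no control of the step length, no truncation of the noise, and no estimate of the overshoot when an iterate leaves a sublevel set.

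## 1 Introduction

Multi-objective optimization (MOO) arises whenever one model has to serve several criteria, as in multi-task learning (Sener & Koltun, 2018). With $K$ objectives, the problem reads
$$
\min_{x\in\mathbb R^m}F(x):=(f_1(x),\dots,f_K(x)).
$$
MGDA (Désidéri, 2012) moves against the shortest convex combination of the gradients, called the conflict-avoidant (CA) direction. Its single-loop version updates the weights of this combination by one projected gradient step per iteration. Zhang et al. (2025) showed that this version converges even when the Hessians are bounded only by a function $\ell$ of the gradient norm.

Their analysis rests on a *local* descent inequality, which holds only for short steps and is imported from Li et al. (2023). Every step must therefore be shown to be short. With stochastic gradients some steps are long, so the proof also has to exclude large noise and to bound the step that leaves the region of bounded gradients. This leads to the following question.

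> **Q.** *Can the convergence of MGDA under generalized smoothness be proved without ever checking that a step is short?*

It can. The analysis only needs to know whether an objective has reached a given level $\Lambda$, and never how far it has risen above it. We may therefore track $\min\{f_i,\Lambda\}$ in place of $f_i$, and the descent inequality for this function holds for all steps. The algorithms are unchanged.

### 1.1 Our Contributions

**Descent for steps of any length.** Lemma 1 derives the capped descent inequality directly from the Hessian bound, using Taylor's theorem and the convexity of a parabola.

**One inequality for both settings.** Lemma 2 is a pathwise bound that holds for arbitrary update vectors. Substituting exact gradients proves the deterministic theorem. Taking expectations and applying Markov's inequality once proves the stochastic theorem.

**No loss of strength.** We recover Theorems 1 and 2 and Corollary 1 of Zhang et al. (2025) for every choice of parameters allowed by their formal statements. Their further results on iteration-wise CA distance and fast approximation are not treated here.

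| Ingredient | Zhang et al. (2025) | This paper |
|---|---|---|
| Imported results on $\ell$-smoothness | Proposition 3.2 and Lemmas 3.3, 3.5 of Li et al. (2023) | none |
| Step-length check | in both settings | none |
| Descent and telescoping | once per setting | once |
| Stopping times | three | one |
| Noise tail bounds and union bounds | needed | none |
| Estimates for the exit step | overshoot bound and optional stopping correction | none |
| Auxiliary constants (stochastic setting) | eleven | three |

*Table 1: Ingredients of the two proofs.*

### 1.2 Related Works

**Gradient-based multi-objective optimization.** Double sampling is due to Chen et al. (2023) and Xiao et al. (2023). Like Zhang et al. (2025), whose proof is the closest to ours, we add a descent inequality to the standard inequality for online projected gradient descent (Zinkevich, 2003), so that the cross terms cancel. That pairing is not new. More recently, Chen (2026) improved the rates of stochastic MGDA for $L$-smooth objectives. Zhuo et al. (2026) obtained $\mathcal O(\epsilon^{-3})$ complexity for a variance-reduced variant under a stronger, mean-square form of generalized smoothness. They retain the local descent inequality and enforce short steps by clipping.

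**Generalized smoothness.** Li et al. (2023) introduced $\ell$-smoothness as an extension of the $(L_0,L_1)$ condition of Zhang et al. (2020). The strategy of bounding gradients through function values is theirs, and so is Lemma 1(a), which we reprove. Tyurin (2025) developed non-quadratic descent bounds for this class, and Cao et al. (2025) worked on sublevel sets under self-bounding regularity. Two classical ideas lie behind our use of the cap: minima preserve semiconcavity (Cannarsa & Sinestrari, 2004), and a stopped Lyapunov function bounds an exit probability (Kushner, 1967). We do not know of an earlier use of Lemma 1(b) under generalized smoothness.

## 2 Preliminaries

### 2.1 Generalized smoothness

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

**Definition 1** (Li et al., 2023). Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. A function $f$ is *$\ell$-smooth* if $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ for almost every $x$.

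Given a level $\Lambda>0$, which is the constant called $F$ in Zhang et al. (2025), put
$$
\varphi(a)=\frac{a^2}{2\ell(2a)},\qquad M=\sup\{a\ge0:\varphi(a)\le\Lambda\}.
$$
We take $M$ to be finite, as it is whenever $\ell(a)=o(a^2)$. The original theorems need this too, since they allow no positive step size otherwise. Continuity gives $\varphi(M)=\Lambda$, and hence
$$
\ell(M)\le\ell(2M)=\frac{M^2}{2\Lambda}. \tag{1}
$$

### 2.2 Pareto stationarity and CA distance

Let $\mathcal W\subset\mathbb R^K$ be the probability simplex. Its vertices are $e_1,\dots,e_K$ and its diameter is at most $\sqrt2$. Let $\nabla F(x)$ be the matrix with columns $\nabla f_i(x)$.

**Definition 2.** The *CA direction* $d^*(x)$ is the shortest vector in $\{\nabla F(x)w:w\in\mathcal W\}$. The point $x$ is *$\epsilon$-accurate Pareto stationary* if $\|d^*(x)\|\le\epsilon$. The *CA distance* of a direction $d$ at $x$ is $\|d-d^*(x)\|$.

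## 3 MGDA Algorithms

Fix step sizes $\alpha,\beta>0$, a regularization parameter $\rho\ge0$, and any $x_0\in\mathbb R^m$ and $w_0\in\mathcal W$. Both algorithms have the form
$$
x_{t+1}=x_t-\alpha v_t,\qquad w_{t+1}=\Pi_{\mathcal W}\big(w_t-\beta[u_t+\rho w_t]\big),\qquad 0\le t<T, \tag{2}
$$
where $\Pi_{\mathcal W}$ is the Euclidean projection. Write $J_t=\nabla F(x_t)$ and $d_t=J_tw_t$.

**Single-loop MGDA** takes $v_t=d_t$ and $u_t=J_t^\top d_t$.

**Stochastic MGDA with double sampling** draws estimates $G_{t,1},G_{t,2},G_{t,3}$ of $J_t$, and takes $v_t=G_{t,1}w_t$ and $u_t=G_{t,2}^\top G_{t,3}w_t$.

## 4 Convergence Analysis under Average CA Distance

### 4.1 Deterministic setting

**Assumption 1.** Every $f_i:\mathbb R^m\to\mathbb R$ is twice differentiable and bounded below.

**Assumption 2.** Every $f_i$ is $\ell$-smooth.

Zhang et al. (2025) also assume that $\varphi$ is increasing, which we do not need. Adding constants to the objectives does not affect the algorithms, so we normalize $\inf f_i=0$ and put $\Delta=\max_if_i(x_0)$.

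**Theorem 1.** *Under Assumptions 1 and 2, let $\epsilon,c>0$ and $\Lambda\ge\Delta+3c$. If*
$$
\beta\le\frac1{2KM^2},\qquad \alpha\le c\beta,\qquad T\ge\max\Big\{\frac{10\Delta}{\alpha\epsilon^2},\frac{10}{\beta\epsilon^2}\Big\},\qquad \rho\le\min\Big\{\frac{\epsilon^2}{20},\frac{c}{2\alpha T}\Big\},
$$
*then single-loop MGDA satisfies $\frac1T\sum_{t<T}\|\nabla F(x_t)w_t\|^2\le\epsilon^2$.*

The proof is in Appendix A.1. The step sizes need not depend on $\epsilon$, so $T=\mathcal O(\epsilon^{-2})$ suffices. The formal statement of Zhang et al. (2025) is the case $c=1$, with $\beta\le1/(4KM^2)$ and four further restrictions on $\alpha$ and $\rho$.

Two lemmas carry the argument. The first is the only place where smoothness enters.

**Lemma 1 (Capped descent).** *Under Assumptions 1 and 2, let $f$ be one of the objectives and suppose that $f(x)<\Lambda$. Then*

*(a) $\|\nabla f(x)\|\le M$;*

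*(b) for every $h\in\mathbb R^m$,*
$$
\min\{f(x+h),\Lambda\}\le f(x)+\langle\nabla f(x),h\rangle+\frac{M^2}{4\Lambda}\|h\|^2.
$$

The reason for (b) is that, along the step, the parabola on the right lies above $f$ until $f$ reaches $\Lambda$. By that point the parabola has itself risen to at least $\Lambda$, and being convex it cannot come back down.

Let $\tau$ be the first $t<T$ with $\max_if_i(x_t)\ge\Lambda$, and let $\tau=T$ if there is none. Lemma 1 applies to every step $t<\tau$, *including the step that crosses the level*. Summing over these steps gives the second lemma.

**Lemma 2.** *Under Assumptions 1 and 2, suppose that $\alpha\le\Lambda\beta$. For arbitrary vectors $u_t$ and $v_t$, the iteration (2) satisfies*
$$
\begin{aligned}
\Lambda\mathbf 1_{\{\tau<T\}}+\alpha\sum_{t<\tau}\langle u_t,w_t\rangle
\le{}&\Delta+\frac\alpha\beta+2\alpha\rho T+\frac{\alpha\beta}2\sum_{t<\tau}\big(M^2\|v_t\|^2+\|u_t\|^2\big)\\
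&+\alpha\Big\|\sum_{t<\tau}\big(u_t-J_t^\top v_t\big)\Big\|.
\end{aligned} \tag{3}
$$

The lemmas are proved in Appendices A.2 and A.3.

### 4.2 Stochastic setting

Let $\mathbb E_t$ denote expectation given the samples drawn before iteration $t$.

**Assumption 3.** Given those samples, $G_{t,2}$ and $G_{t,3}$ are independent. For all $i$ and $j$, $\mathbb E_tG_{t,j}=J_t$ and $\mathbb E_t\|(G_{t,j}-J_t)e_i\|^2\le\sigma^2$.

**Theorem 2.** *Under Assumptions 1–3, let $\epsilon,c_1,c_2,c_3>0$, $\delta\in(0,1)$ and $\Lambda\ge2(\Delta+c_1+c_2+c_3)/\delta$. Put $Q=4K(M^2+\sigma^2)^2$. If*
$$
\rho\le\frac{\delta\epsilon^2}{6},\qquad \beta\le\frac{\delta\epsilon^2}{6Q},\qquad \alpha\le\min\Big\{c_1\beta,\frac{c_2}{\rho T},\frac{c_3}{Q\beta T}\Big\},\qquad T\ge\frac{6(\Delta+c_1)}{\delta\alpha\epsilon^2},
$$
*then, with probability at least $1-\delta$, stochastic MGDA satisfies $\frac1T\sum_{t<T}\|\nabla F(x_t)w_t\|^2\le\epsilon^2$.*

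The proof is in Appendix A.4. Each hypothesis appears in the formal statement of Zhang et al. (2025) in an equal or stricter form: they have $8$ in place of $2$ and $48$ in place of $6$, and their $c_5,c_4$ are our $c_2,c_3$. Their remaining conditions are not needed.

The hypotheses can be met simultaneously. Take $c_1=1$, $c_2=c_3=\Delta+1$, any $\rho\le\delta\epsilon^2/6$, and
$$
\Lambda=\frac{6(\Delta+1)}\delta,\qquad\beta=\frac{\delta\epsilon^2}{6Q},\qquad T=\Big\lceil\frac{\Lambda}{\beta\epsilon^2}\Big\rceil,\qquad\alpha=\frac{\Lambda}{T\epsilon^2}.
$$
This gives $T=\mathcal O(\epsilon^{-4})$, with three samples per objective in each iteration.

The objective that first reaches $\Lambda$ depends on the sample path. Bounding the expectation of each objective separately would therefore call for a union bound, at the cost of a factor $K$ in $\Lambda$. Inequality (3) avoids this, because its right side is the same for all objectives.

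**Corollary 1.** *Whenever the conclusion of Theorem 1 or 2 holds, some $x_t$ with $t<T$ is $\epsilon$-accurate Pareto stationary, and $\frac1T\sum_{t<T}\|d_t-d^*(x_t)\|^2\le\epsilon^2$.*

The proof is in Appendix A.5.

## 5 Conclusion

Capping the objectives makes the descent inequality for $\ell$-smooth functions valid for steps of every length. The deterministic and stochastic guarantees for MGDA then follow from one pathwise bound. Since Lemma 1 does not refer to any algorithm, it may also shorten other analyses under generalized smoothness. For example, the case $K=1$ of Theorem 2 already covers SGD without clipping.

## References

P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

D. Y. Cao, A. Y. Chen, K. Sridharan, and B. Tang. Efficiently escaping saddle points under generalized smoothness via self-bounding regularity. arXiv:2503.04712, 2025.

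L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.

L. Chen, H. Fernando, Y. Ying, and T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *NeurIPS*, 2023. arXiv:2305.20057.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350:313–318, 2012.

H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023. arXiv:2306.01264.

W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

O. Sener and V. Koltun. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.

A. Tyurin. Toward a unified theory of gradient descent under generalized smoothness. *ICML*, 2025. arXiv:2412.11773.

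P. Xiao, H. Ban, and K. Ji. Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. *NeurIPS*, 2023. arXiv:2305.18409.

J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

Q. Zhang, P. Xiao, S. Zou, and K. Ji. MGDA converges under generalized smoothness, provably. *ICLR*, 2025. arXiv:2405.19440.

F. Zhuo, Y. Yang, and Y. Zhou. ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Detailed Proofs

### A.1 Proof of Theorem 1

Lemma 2 applies because $\alpha\le c\beta\le\Lambda\beta$. With $v_t=d_t$ and $u_t=J_t^\top d_t$, the last term of (3) vanishes and $\langle u_t,w_t\rangle=\|d_t\|^2$. For $t<\tau$, Lemma 1(a) gives $\|J_t\|^2\le KM^2$, so
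$$
\beta\big(M^2\|v_t\|^2+\|u_t\|^2\big)\le2\beta KM^2\|d_t\|^2\le\|d_t\|^2.
$$
Thus (3) becomes
$$
\Lambda\mathbf 1_{\{\tau<T\}}+\frac\alpha2\sum_{t<\tau}\|d_t\|^2\le\Delta+\frac\alpha\beta+2\alpha\rho T.
$$
The right side is at most $\Delta+2c<\Lambda$, so $\tau=T$. Dividing by $\alpha T/2$ gives
$$
\frac1T\sum_{t<T}\|d_t\|^2\le\frac{2\Delta}{\alpha T}+\frac2{\beta T}+4\rho\le\frac35\epsilon^2.\qquad\square
$$

### A.2 Proof of Lemma 1

We use the Hessian bound at every point. The remark after the proof shows that this is no stronger than Definition 1.

**(a)** We may assume that $g=\|\nabla f(x)\|>0$. Put $r=g/\ell(2g)$, and move from $x$ at unit speed in the direction $-\nabla f(x)/g$. Until its norm reaches $2g$, the gradient changes at rate at most $\ell(2g)$. By the mean value inequality, its norm cannot reach $2g$ before time $r$. Taylor's theorem therefore gives
$$
0\le f\big(x-\tfrac rg\nabla f(x)\big)\le f(x)-rg+\tfrac12\ell(2g)r^2=f(x)-\varphi(g).
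$$
Hence $\varphi(g)<\Lambda$, and so $g\le M$.

**(b)** Consider the convex function
$$
q(s)=f(x)+s\langle\nabla f(x),h\rangle+\frac{M^2}{4\Lambda}s^2\|h\|^2.
$$
Let $s_0$ be the first $s\in(0,1]$ with $f(x+sh)=\Lambda$, and let $s_0=1$ if there is none. For $0\le s<s_0$, part (a) and (1) give $\|\nabla^2f(x+sh)\|\le M^2/(2\Lambda)$. By Taylor's theorem, $f(x+s_0h)\le q(s_0)$. If $s_0=1$, this proves the claim. Otherwise $q(0)<\Lambda\le q(s_0)$, and convexity forces $q(1)\ge\Lambda$, which again proves it. $\square$

**Remark (null sets).** For twice differentiable $f$, the bound in Definition 1 holds everywhere. This is immediate if $\nabla^2f$ is continuous. In general, fix $x$, a unit vector $e$, and $L>\ell(\|\nabla f(x)\|)$. Since $\ell(\|\nabla f\|)$ is continuous, $\|\nabla^2f\|\le L$ almost everywhere in a ball around $x$. By Fubini's theorem, this bound holds almost everywhere on almost every chord parallel to $e$. A function that is differentiable at every point of an interval, with integrable derivative, is an indefinite integral of that derivative (Rudin, 1987, Theorem 7.21). So $\nabla f$ is $L$-Lipschitz on those chords, and by continuity on the chord through $x$. Hence $\|\nabla^2f(x)e\|\le L$, as required.

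### A.3 Proof of Lemma 2

Choose $i$ to maximize $f_i(x_\tau)$ and put $\bar f=\min\{f_i,\Lambda\}$. Then $\bar f(x_0)\le\Delta$ and $\bar f(x_\tau)\ge\Lambda\mathbf 1_{\{\tau<T\}}$. For $t<\tau$, Lemma 1(b) and $\alpha\le\Lambda\beta$ give
$$
\bar f(x_{t+1})-\bar f(x_t)\le-\alpha\langle J_t^\top v_t,e_i\rangle+\frac{\alpha\beta}2M^2\|v_t\|^2. \tag{4}
$$

For the weights, let $w'=\Pi_{\mathcal W}(w_t-\beta u_t)$. Projection is non-expansive, so $\|w_{t+1}-w'\|\le\beta\rho$. Both points lie within distance $2$ of $e_i$, and therefore
$$
\|w_{t+1}-e_i\|^2\le\|w'-e_i\|^2+4\beta\rho\le\|w_t-\beta u_t-e_i\|^2+4\beta\rho.
$$
Expanding the last square and multiplying by $\alpha/(2\beta)$ gives
$$
\frac\alpha{2\beta}\big(\|w_{t+1}-e_i\|^2-\|w_t-e_i\|^2\big)\le\alpha\langle u_t,e_i\rangle-\alpha\langle u_t,w_t\rangle+\frac{\alpha\beta}2\|u_t\|^2+2\alpha\rho. \tag{5}
$$

Add (4) and (5) and sum over $t<\tau$. Since $\|w_0-e_i\|^2\le2$, the left side telescopes to at least $\Lambda\mathbf 1_{\{\tau<T\}}-\Delta-\alpha/\beta$. On the right, the terms containing $e_i$ add up to $\alpha\langle\sum_{t<\tau}(u_t-J_t^\top v_t),e_i\rangle$, which is at most the last term of (3). Rearranging proves (3). $\square$

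### A.4 Proof of Theorem 2

Lemma 2 applies because $\alpha\le c_1\beta\le\Lambda\beta$. We take expectations in (3).

The event $\{t<\tau\}$ is determined by $x_0,\dots,x_t$. On this event, Lemma 1(a) shows that every column of every $G_{t,j}$ has conditional second moment at most $M^2+\sigma^2$. By convexity, so does $G_{t,j}w_t$. Using the independence of $G_{t,2}$ and $G_{t,3}$, we obtain
$$
\mathbb E_tu_t=J_t^\top d_t=\mathbb E_t[J_t^\top v_t],\qquad \mathbb E_t\langle u_t,w_t\rangle=\|d_t\|^2,
$$
$$
\mathbb E_t\|u_t\|^2\le\mathbb E_t\|G_{t,2}\|_{\rm F}^2\;\mathbb E_t\|G_{t,3}w_t\|^2\le\frac Q4,\qquad \mathbb E_t\|J_t^\top v_t\|^2\le KM^2\,\mathbb E_t\|v_t\|^2\le\frac Q4.
$$

The term of (3) containing the squared norms therefore has expectation at most $\alpha\beta QT/4$. The vectors $\mathbf 1_{\{t<\tau\}}(u_t-J_t^\top v_t)$ are martingale differences with second moments at most $Q$. They are orthogonal in $L^2$, so the last term of (3) has expectation at most
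$$
\alpha\sqrt{QT}\le\frac\alpha\beta+\frac{\alpha\beta QT}4.
$$

Consequently, the non-negative random variable $X=\Lambda\mathbf 1_{\{\tau<T\}}+\alpha\sum_{t<\tau}\|d_t\|^2$ satisfies
$$
\mathbb EX\le2\big[(\Delta+c_1)+\alpha\rho T+\alpha\beta QT\big]\le\delta\min\{\Lambda,\alpha T\epsilon^2\}.
$$
For the second inequality, the bracket is at most $\Delta+c_1+c_2+c_3\le\delta\Lambda/2$, and each of its three terms is at most $\delta\alpha T\epsilon^2/6$.

By Markov's inequality, $X<\min\{\Lambda,\alpha T\epsilon^2\}$ with probability at least $1-\delta$. On that event, $X<\Lambda$ forces $\tau=T$, and then $X<\alpha T\epsilon^2$ is the claimed bound. $\square$

### A.5 Proof of Corollary 1

This step is the same as in Zhang et al. (2025). The vector $d^*=d^*(x_t)$ is the shortest point of a convex set containing $d_t$, so $\langle d_t-d^*,d^*\rangle\ge0$. Hence
$$
\|d^*\|^2+\|d_t-d^*\|^2\le\|d_t\|^2.
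$$
Averaging over $t<T$ proves both claims. $\square$
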